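# Proving the CFR⁺ Bound One Profile at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

CFR⁺ is the algorithm that essentially solved heads-up limit Texas hold'em. Its guarantee, stated by Tammelin, Burch, Johanson and Bowling, is that $T$ iterations give a linearly weighted average that is a $2(|\mathcal I_1|+|\mathcal I_2|)L\sqrt{k/T}$-Nash equilibrium. The original argument overlooked the alternating updates, and the published repair adds several pages to it. In this paper we prove the theorem from the definitions in about a page, with the same constant. Every profile after the first is the output of one player's update and the input to the other's. Those two updates bound the players' gains from a fixed deviation by one increment of a potential, and a single sum finishes the proof. The argument covers both the average in the original statement and the shifted average used in the repair.

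## Introduction

Large zero-sum games of imperfect information are commonly solved by self-play. In Counterfactual Regret Minimization (CFR) [Zinkevich *et al.*, 2007], a small learning rule runs at every decision point, and the average of the resulting strategies approaches a Nash equilibrium. The variant CFR⁺ [Tammelin, 2014] discards negative regret, updates the players in turn, and gives later strategies more weight. It was fast enough to essentially solve heads-up limit Texas hold'em [Bowling *et al.*, 2015].

The convergence guarantee for CFR⁺ is Theorem 3 of Tammelin *et al.* [2015]. Their proof ends with the folk theorem that low regret implies approximate equilibrium, and Farina *et al.* [2019] observed that this implication can fail under alternating updates. Burch *et al.* [2019] recovered the bound, with one player's average shifted by an iteration. They added a correction term to the folk theorem and controlled it by showing that an update never hurts the player who makes it. Their proof also needs all four lemmas of the original paper and the CFR regret theorem.

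Parts of this argument now have better treatments. Anagnostides *et al.* [2025] give an algebraic proof of improvement at a single decision point, and Guo and Ye [2026] carry improvement to the whole game with an exact identity. Grand-Clément and Kroer [2022] analyse weights and alternation for a conic relative of the algorithm. In matrix games, Li and Huang [2026] and Nguyen *et al.* [2026] study the accumulated improvement quantitatively. These analyses keep the original plan of bounding each player's regret over the whole run and then converting the totals into an equilibrium guarantee.

In this paper we combine the two players before summing over time. At any single profile their payoffs cancel exactly, so no correction term arises, and the weights enter only in the last line. What remains is one lemma about vectors and one about game trees. Both are known, and we prove both in full. Our contribution is the short route from them to the theorem.

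## Background

We consider a finite two-player zero-sum extensive-form game, possibly with chance moves. Its terminal histories form a set $Z$, with payoffs $u_1(z)=-u_2(z)$ satisfying $|u_p(z)-u_p(z')|\le L$ for all $z,z'\in Z$. Player $p$ has information sets $\mathcal I_p$, and $A(I)$ is the set of actions at $I$. Let $N=|\mathcal I_1|+|\mathcal I_2|\ge1$ and $k=\max_I|A(I)|$.

A behaviour strategy $\sigma_p$ assigns to each $I\in\mathcal I_p$ a probability vector $\sigma_p(I)$ with entries $\sigma_p(I,a)$. Given a profile $\sigma=(\sigma_1,\sigma_2)$, let $\pi_p^\sigma(h)$ be the product of the probabilities of player $p$'s moves along a history $h$. Let $\pi_{-p}^\sigma(h)$ be the product for the opponent and chance. The expected payoff is
$$u_p(\sigma)=\sum_{z\in Z}\pi_p^\sigma(z)\,\pi_{-p}^\sigma(z)\,u_p(z).$$
We assume perfect recall: the histories in $I\in\mathcal I_p$ agree on the sequence of $p$'s earlier information sets and actions. Hence no play visits $I$ twice, and $\pi_p^\sigma$ takes a single value $\pi_p^\sigma(I)$ on $I$.

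Write $(\tau_p,\sigma_{-p})$ for the profile in which $p$ deviates to $\tau_p$. The *gap* of $\sigma$ is
$$\operatorname{gap}(\sigma)=\sum_{p=1,2}\Big(\max_{\tau_p}u_p(\tau_p,\sigma_{-p})-u_p(\sigma)\Big).$$
Both terms are non-negative, so a profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

As usual in CFR, a convex combination $\bar\sigma_p=\sum_t\lambda_t\sigma_p^t$ denotes the mixture of the strategies. In behavioural form, $\bar\sigma_p(I)$ is proportional to $\sum_t\lambda_t\pi_p^{\sigma^t}(I)\sigma_p^t(I)$, and is arbitrary if this vector is zero. Induction along $h$ gives $\pi_p^{\bar\sigma}(h)=\sum_t\lambda_t\pi_p^{\sigma^t}(h)$. Expected payoffs are therefore linear under averaging of one player's strategy.

### Counterfactual Regret

For $I\in\mathcal I_p$, let $Z(I,a)$ contain the terminal histories that take action $a$ at $I$. For such a history $z$, let $\pi_p^\sigma(z\mid I,a)$ be the product of the probabilities of $p$'s moves strictly after that one. The counterfactual value and the instantaneous regret of $a$ are
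$$v^\sigma(I,a)=\sum_{z\in Z(I,a)}\pi_{-p}^\sigma(z)\,\pi_p^\sigma(z\mid I,a)\,u_p(z),$$
$$r^\sigma(I,a)=v^\sigma(I,a)-\sigma_p(I)\cdot v^\sigma(I).$$
Here $v^\sigma(I)$ and $r^\sigma(I)$ are vectors indexed by $A(I)$. By construction, $\sigma_p(I)\cdot r^\sigma(I)=0$.

Regret-matching [Hart and Mas-Colell, 2000] turns a non-negative vector $Q$ into the distribution $\operatorname{RM}(Q)=Q/\sum_aQ(a)$, with $\operatorname{RM}(0)$ uniform. Vector inequalities and the positive part $x^+=\max(x,0)$ are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

## A Direct Approach

We first state the algorithm and its guarantee, and then compare our argument with earlier ones. The proofs follow the conclusion.

### The CFR⁺ Algorithm

CFR⁺ stores a vector $Q^t(I)$ at each information set, starting from $Q^0(I)=0$, and plays $\sigma_p^t(I)=\operatorname{RM}(Q^{t-1}(I))$. In iteration $t$, updating player $p$ at the current profile $\sigma$ means setting
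$$Q^t(I)=\big(Q^{t-1}(I)+r^\sigma(I)\big)^+\qquad\text{for all }I\in\mathcal I_p.$$
Player 1 is updated first, so the current profile moves as follows:
$$(\sigma_1^t,\sigma_2^t)\ \xrightarrow{\ \text{player 1}\ }\ (\sigma_1^{t+1},\sigma_2^t)\ \xrightarrow{\ \text{player 2}\ }\ (\sigma_1^{t+1},\sigma_2^{t+1}).$$

**Theorem 1** (Theorem 3 of Tammelin *et al.* [2015]) *For every $T\ge1$, the profile of averages $\bar\sigma_p=\frac{2}{T^2+T}\sum_{t=1}^Tt\,\sigma_p^t$ produced by CFR⁺ has gap at most*
$$\epsilon=2\big(|\mathcal I_1|+|\mathcal I_2|\big)L\sqrt{k}/\sqrt T.$$
*In particular, it is an $\epsilon$-Nash equilibrium.*

The idea is to fix a deviation for each player and total the stored values on the actions that it takes. During a player's update, the change in this total bounds that player's gain from deviating, both before and after the update. For $t\ge2$, the profile $\sigma^t$ comes just after an update of player 2 and just before an update of player 1. Both gains are thus bounded at the same profile, and the bounds telescope.

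The same reasoning handles other averaging conventions.

**Theorem 2** *Let $0\le w_1\le\dots\le w_T$ have sum $W>0$, and let $B=NL\sqrt{kT}$. With weights $w_t/W$, the average of*

1. *the CFR⁺ profiles $\sigma^t$ has gap at most $(w_TB+w_1L)/W$;*
2. *the CFR⁺ profiles $(\sigma_1^{t+1},\sigma_2^t)$ has gap at most $w_TB/W$;*
3. *the profiles $\sigma^t$ of the variant that updates both players at $\sigma^t$ has gap at most $w_TB/W$.*

With $w_t=t$, part 2 gives Theorem 8 of Burch *et al.* [2019], and part 3 gives the simultaneous case that the original proof addresses. For general weights, part 3 is the bound of Brown and Sandholm [2019].

### Comparison with Earlier Proofs

**Borrowed Ideas** Parts (a) and (b) of Lemma 1 below are the steps behind Lemmas 1 and 2 of Tammelin *et al.* [2015], and (b) goes back to Blackwell [1956]. Part (c), and the insight that improvement makes alternation safe, are due to Burch *et al.* [2019]. Anagnostides *et al.* [2025, Lemma 3.3] prove a quantitative form of it.

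Lemma 2 is the exact form of the CFR decomposition [Zinkevich *et al.*, 2007; Farina *et al.*, 2019] and an analogue of the performance difference lemma [Kakade and Langford, 2002]. Guo and Ye [2026, Lemma 13] prove it by the same telescoping and use it, as we do, to obtain improvement in the whole game.

Scoring a player's old and new strategies against the same opponent also underlies alternating regret [Cevher *et al.*, 2023]. Summing a one-step inequality by parts is familiar from first-order methods [Gao *et al.*, 2021].

**Removed Steps** The table sets the complete published proof beside ours.

| Task | Original proof with the 2019 repair | Here |
|---|---|---|
| Bound the stored values | Tammelin *et al.*, Lemmas 1 and 2 | Lemma 1(a, b) |
| Improvement at one information set | Burch *et al.*, Lemmas 2 and 4 and Theorem 5: three cases and an induction over actions | Lemma 1(c) |
| Pass to the whole game | Zinkevich *et al.*, Theorem 3, and Burch *et al.*, Lemma 6 and Theorem 7: two inductions over the tree | Lemma 2 |
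| Bound weighted regret | Tammelin *et al.*, Lemmas 3 and 4: an exchange argument and a sequence of repeated iterates | One scalar sum, in (6) |
| Convert regret to gap | Burch *et al.*, Theorems 1 and 8: a folk theorem with a correction term | Two inequalities added, in (5) |

The savings in the second and third rows are available from the recent work just cited. Even with them, the established route forms a weighted regret at each information set, combines these into a regret for each player, and reconciles two regrets measured along different sequences of profiles. We replace those three stages with inequality (5) and its sum. This also gives the stated constant for the unshifted average directly, with no comparison to the shifted one.

## Conclusion

The CFR⁺ bound follows from three properties of the map $Q\mapsto(Q+r)^+$ and the formula for a difference of two products. Alternation needs no separate folk theorem once each profile is charged to the updates on either side of it. Increasing weights are allowed because the stored values are non-negative.

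## Proofs

**Lemma 1** *Let $Q\ge0$ and $r$ be vectors with $\operatorname{RM}(Q)\cdot r=0$, and let $Q'=(Q+r)^+$. Then*
$$\text{(a) }\ r\le Q'-Q,\qquad\text{(b) }\ \|Q'\|^2\le\|Q\|^2+\|r\|^2,\qquad\text{(c) }\ \operatorname{RM}(Q')\cdot r\ge0.$$

**Proof** Part (a) is $x\le x^+$. Since $Q$ is a multiple of $\operatorname{RM}(Q)$, we have $Q\cdot r=0$. So $\|Q'\|^2\le\|Q+r\|^2=\|Q\|^2+\|r\|^2$, which is (b).

If $Q'=Q$, then (c) holds by hypothesis. Otherwise $Q'\cdot r=(Q'-Q)\cdot r>0$, because each non-zero coordinate $Q'(a)-Q(a)=\max(r(a),-Q(a))$ has the sign of $r(a)$. Thus $Q'\ne0$, and normalising gives (c). □

**Lemma 2** *For every profile $\sigma$, all instantaneous regrets satisfy $|r^\sigma(I,a)|\le L$. For every strategy $\tau_p$,*
$$u_p(\tau_p,\sigma_{-p})-u_p(\sigma)=\sum_{I\in\mathcal I_p}\pi_p^\tau(I)\;\tau_p(I)\cdot r^\sigma(I).\tag{1}$$

**Proof** For $I\in\mathcal I_p$, let $p$ take the actions leading to $I$ and choose $a$ there, with all other play following $\sigma$. The coefficient of $u_p(z)$ in $v^\sigma(I,a)$ is then the probability of $z$. These coefficients sum to the probability $m\le1$ of reaching $I$, which does not depend on $a$. So the entries of $v^\sigma(I)$ lie in $[m\min_zu_p(z),\,m\max_zu_p(z)]$, and $|r^\sigma(I,a)|\le L$.

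For (1), fix $z\in Z$ and change the factors of $\pi_p^\sigma(z)$ into those of $\pi_p^\tau(z)$ one at a time, from first to last:
$$\pi_p^\tau(z)-\pi_p^\sigma(z)=\sum_{\substack{I\in\mathcal I_p,\ a\in A(I):\\ z\in Z(I,a)}}\pi_p^\tau(I)\,\big(\tau_p(I,a)-\sigma_p(I,a)\big)\,\pi_p^\sigma(z\mid I,a).$$
Multiply by $\pi_{-p}^\sigma(z)u_p(z)$ and sum over $z$. The left side becomes that of (1). The right side becomes $\sum_I\pi_p^\tau(I)\,(\tau_p(I)-\sigma_p(I))\cdot v^\sigma(I)$, which is that of (1) because the entries of $\tau_p(I)$ sum to one. □

**Proof of Theorem 1** Let $\tau_p$ be a best response to $\bar\sigma_{-p}$ for each $p$, and define the gain and the potential
$$G_p(\sigma)=u_p(\tau_p,\sigma_{-p})-u_p(\sigma),\qquad \Phi_p^t=\sum_{I\in\mathcal I_p}\pi_p^\tau(I)\;\tau_p(I)\cdot Q^t(I).$$
The game is zero-sum, so $G(\sigma):=G_1(\sigma)+G_2(\sigma)=u_1(\tau_1,\sigma_2)+u_2(\sigma_1,\tau_2)$. By linearity,
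$$\operatorname{gap}(\bar\sigma)=G(\bar\sigma)=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,G(\sigma^t).\tag{2}$$

Lemma 1 applies to every update, since $\sigma_p(I)\cdot r^\sigma(I)=0$. Part (b) and $\|r^\sigma(I)\|^2\le kL^2$ give $\|Q^t(I)\|^2\le tkL^2$, so
$$0\le\Phi_p^t\le|\mathcal I_p|\,L\sqrt{kT}\qquad(0\le t\le T).\tag{3}$$

If player $p$'s update in iteration $t$ turns the profile $\sigma$ into $\sigma'$, then
$$G_p(\sigma')\ \le\ G_p(\sigma)\ \le\ \Phi_p^t-\Phi_p^{t-1}.\tag{4}$$
The right inequality is (1) with Lemma 1(a). Since $\sigma'_{-p}=\sigma_{-p}$, the left inequality says $u_p(\sigma')\ge u_p(\sigma)$. This is (1), applied to the strategy $\sigma'_p$, with Lemma 1(c).

The profile $\sigma^t$ is the input to player 1's update in iteration $t$, so $G_1(\sigma^t)\le\Phi_1^t-\Phi_1^{t-1}$. For $t\ge2$ it is also the output of player 2's update in iteration $t-1$, so $G_2(\sigma^t)\le\Phi_2^{t-1}-\Phi_2^{t-2}$. Setting $\Phi_2^{-1}=-L$ makes this true for $t=1$ as well, since no gain exceeds $L$. Adding the two inequalities gives
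$$G(\sigma^t)\le\Psi^t-\Psi^{t-1},\qquad\text{where }\Psi^t=\Phi_1^t+\Phi_2^{t-1}.\tag{5}$$

Let $B=NL\sqrt{kT}$, so that $B\ge L$. We have $\Psi^0=-L$, and (3) gives $0\le\Psi^t\le B$ for $1\le t\le T$. Therefore
$$\sum_{t=1}^Tt\,G(\sigma^t)\le\sum_{t=1}^Tt\,(\Psi^t-\Psi^{t-1})=T\Psi^T-\sum_{t=0}^{T-1}\Psi^t\le TB+L\le(T+1)B.\tag{6}$$
By (2), $\operatorname{gap}(\bar\sigma)\le2B/T=2NL\sqrt k/\sqrt T$. □

**Proof of Theorem 2** Let $\rho^1,\dots,\rho^T$ be the profiles being averaged. Define $G$ and $\Phi_p^t$ as above, using best responses to their average. As in (2), the gap equals $\sum_tw_tG(\rho^t)/W$.

In each case $G(\rho^t)\le\Psi^t-\Psi^{t-1}$ for a suitable $\Psi$. In part 1 this is (5), with $\Psi^0=-L$. In parts 2 and 3 take $\Psi^t=\Phi_1^t+\Phi_2^t$, so that $\Psi^0=0$. In part 2, $\rho^t$ is the output of player 1's update and the input to player 2's, both in iteration $t$, so (4) applies. In part 3, $\rho^t$ is the input to both updates, and the proofs of (3) and of the right inequality in (4) are unchanged.

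Since $0\le\Psi^t\le B$ for $1\le t\le T$,
$$\sum_{t=1}^Tw_tG(\rho^t)\le w_T\Psi^T-w_1\Psi^0-\sum_{t=1}^{T-1}(w_{t+1}-w_t)\Psi^t\le w_TB-w_1\Psi^0.$$
Dividing by $W$ gives all three bounds. □
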